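# Tight Convergence of Serverless Semi-Decentralized Federated Learning with Heterogeneous Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study serverless semi-decentralized federated learning (SSD-FL), proposed by Wang, Chiang and Poor, in which intra-cluster training alternates with network-wide gossip and each device runs SGD, momentum SGD or proximal SGD. The existing guarantee bounds a surrogate gradient by a quantity that does not vanish with training. We identify the objective that SSD-FL minimizes and prove a non-convex convergence bound for it. At admissible learning rates, each term of the bound is necessary, up to an absolute constant, for every network, clustering and assignment of optimizers. With $N$ devices and $\tau_a$ training steps per cycle, the tuned error after $K$ cycles has leading order $1/\sqrt{N\tau_aK}$. A local rescaling makes the objective the true average loss. We also determine when unequal proximal terms matter: the threshold is the square root of the spectral gap. Below it, SSD-FL satisfies the same bounds as plain decentralized SGD. Above it, the optimizers can make the disagreement on a path exponentially large. On a ring, they can instead reduce the heterogeneity error by a factor of order $N^2$ relative to every homogeneous choice.

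## I. Introduction

Federated learning (FL) may be coordinated by a server or carried out entirely over device-to-device (D2D) links. SSD-FL [1] brings clusters to the second setting. Devices train and gossip within their clusters for $\tau_a$ steps, and then gossip over the whole network for $\tau_r$ steps. Each device chooses its own optimizer.

The main result of [1], its Theorem 2, bounds the squared gradients of an "effective loss" over one such cycle. That bound contains the term $4\tau_a^2B^2N\tau_r(\tau_a+\tau_r-1)^2$, where $B$ bounds the local gradients. Neither longer training nor a smaller learning rate reduces this term. The theorem therefore leaves open what SSD-FL converges to, and how fast.

Two effects separate these questions from their counterparts for decentralized SGD:

- **Unequal momentum** gives some devices' gradients more weight than others.
- **Unequal proximal terms** partly undo gossip, by different amounts at different devices. A cycle then fails to preserve the network average, although every gossip matrix is doubly stochastic. The imbalance can accumulate from cluster to cluster.

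The first effect is known from centralized FL [2]. The second does not occur there.

### A. Outline and Summary of Contributions

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV contains the convergence results, and Sec. V examines the placement of optimizers. All proofs are in the appendices. Our contributions are the following.

- **Tight integrated convergence:** We bound stationarity and consensus errors jointly, without bounded gradients (Theorem 1). Scalar quadratics show that each term is necessary in every admissible configuration (Theorem 2).
- **An explicit vanishing rate:** We obtain linear speedup for unmodified SSD-FL on a weighted objective, and for locally rescaled SSD-FL on the true one. For smoothness $\gamma$, spectral gap $p$ and largest proximal parameter $\mu$, the optimizers then only change $\gamma/p$ to $\gamma/p+\mu/\sqrt p$ (Theorem 3).
- **A sharp threshold:** The dependence on $\sqrt p$ cannot be improved. Beyond the threshold, both the objective and the consensus can deteriorate exponentially (Theorem 4).
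- **A benefit of heterogeneous optimizers:** On a ring, alternating SGD with proximal SGD shortens the guaranteed transient time from $O(N^{11})$ to $O(N^7)$ cycles, with no additional communication (Theorem 5).

## II. Related Work

### A. Heterogeneous optimizers in centralized FL

Wang et al. [2] showed that unequal local solvers make FL minimize a reweighted objective. They gave an example attaining the resulting bias, and removed the bias by normalization (FedNova). Our momentum gains and local rescaling come from their work. Because their server restores consensus in every round, a device's relative weight depends only on its own solver. Theorem 4 shows that this fails for SSD-FL.

### B. Convergence of decentralized FL

Koloskova et al. [3] analyzed decentralized SGD with local steps and changing doubly stochastic matrices. Their framework covers SSD-FL when all devices run plain SGD, and we follow their general plan of combining a descent inequality with a consensus estimate.

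The sharpest general non-convex bound we know for decentralized SGD is that of Takezawa, Koloskova and Stich [4]. For a symmetric mixing matrix with eigenvalues $\lambda_i$, and in the notation of Sec. III, it has order

$$\sqrt{\frac{\gamma\Delta\sigma^2}{NK}}+\Big(\frac{\gamma\Delta}{K}\Big)^{2/3}\Big(\frac{\sigma^2}{N}\sum_{i\ge2}\frac{\lambda_i^2}{1-\lambda_i^2}+\frac{(1-p)\zeta^2}{p^2}\Big)^{1/3}+\frac{\gamma\Delta}{pK}.\tag{1}$$

Versini, Mangold and Dieuleveut [5] give a tight analysis for strongly convex losses. None of these analyses treats unequal optimizers. It is classical that mixing which is not doubly stochastic weights the objective by a Perron vector [6]. Here the optimizers themselves produce such mixing. Bias-corrected methods [7] remove the dependence on data heterogeneity by changing the algorithm, whereas our results concern SSD-FL itself.

### C. Alternating and perturbed Markov chains

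Alternating two reversible dynamics can produce a drift. This is the flashing ratchet, or Parrondo effect [8]. Saloff-Coste and Zúñiga [9, Sec. 4.2] showed that such alternation can destroy the stability of a nearly uniform measure on a path. Non-reversibility can also accelerate Markov chains [10]. Sec. V finds both phenomena in SSD-FL. A square-root tolerance to perturbations was proved, in the different setting of sampling from graphical models, in [11].

## III. System Model

### A. Network model

There are $N\ge2$ devices. The block-diagonal matrix $\tilde A$ describes intra-cluster gossip, and $A$ describes gossip over the full network. We write $\tau=\tau_a$, $u=\mathbf 1/N$ and $J=\mathbf 1u^T$, and take $\tau,\tau_r\ge1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Assumption 1 (Adjacency Matrices).** $A$ and $\tilde A$ are symmetric, doubly stochastic and positive semidefinite, and $\lambda_2(A)<1$.

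Let $1=\varsigma_1>\varsigma_2\ge\dots\ge\varsigma_N$ be the singular values of $W_0=A^{\tau_r}\tilde A^{\tau}$. Set

$$p=1-\varsigma_2^2,\qquad \omega=\frac1N\sum_{i\ge2}\frac1{1-\varsigma_i^2}.$$

Thus $p$ is the spectral gap of a full cycle of gossip, and $1/2\le\omega\le1/p$.

### B. ML model training mechanisms

Device $i$ has a loss $L_i:\mathbb R^d\to\mathbb R$, a momentum parameter $\rho_i\in[0,1]$, a proximal parameter $\mu_i\ge0$ and a gradient scale $s_i>0$. Put $M=\operatorname{diag}(\mu_i)$ and $D_j=\operatorname{diag}(s_i\rho_i^j)$, with $0^0=1$.

The rows of $\theta^{k,q}$ and $g^{k,q}$ are the devices' models and stochastic gradients at step $q$ of cycle $k$. All devices start at the same point $\theta^0$. For $0\le q<\tau$,

$$\theta^{k,q+1}=\tilde A\theta^{k,q}-\eta\Big(\sum_{l=0}^qD_{q-l}\,g^{k,l}+M(\theta^{k,q}-\theta^{k,0})\Big),\qquad \theta^{k+1,0}=A^{\tau_r}\theta^{k,\tau}.\tag{2}$$

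With $s_i=1$, this is exactly the algorithm of [1, Sec. III-B]. A *configuration* is a choice of the matrices, durations, optimizer parameters and learning rate $\eta$ in (2).

### C. Theoretical background

Write $L_v=\sum_iv_iL_i$, so that $L_u$ is the true average loss. We measure stationarity for a target $F=L_v$, where $v$ is a probability vector and $F(\theta^0)-\inf F\le\Delta$, with $0<\Delta<\infty$.

**Assumption 2 (Smoothness).** Each $\nabla L_i$ is $\gamma$-Lipschitz.

**Assumption 3 (Gradient Noise).** Given the past, the errors $\xi_i^{k,q}=g_i^{k,q}-\nabla L_i(\theta_i^{k,q})$ are independent across devices, have mean zero, and have second moment at most $\sigma^2$.

**Assumption 4 (Data Heterogeneity).** For all $x$, $\frac1N\sum_i\|\nabla L_i(x)-\nabla L_u(x)\|^2\le\zeta^2$.

These are the assumptions on the losses behind (1). The gradient bound of [1] implies Assumption 4 with $\zeta=B$. Assumption 3 replaces the variance condition that [1] places on its effective gradient.

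We do not use that effective gradient as the error criterion, because it need not vanish when training succeeds. With singleton clusters and plain SGD it equals $(\nabla L_i(\theta_i))_i$, which is zero at consensus only if all losses share a stationary point.

## IV. Theoretical Results

We first describe a cycle through quantities that do not depend on the losses. We then show that these quantities determine the error.

### A. Global cycle properties

Define

$$Q=\tilde A-\eta M,\qquad T_0=I,\quad T_{q+1}=QT_q+\eta M,\qquad C_m=\sum_{j=0}^mQ^{m-j}D_j,\qquad W=A^{\tau_r}T_\tau .$$

Then $T_q\mathbf 1=W\mathbf 1=\mathbf 1$. Suppose that $W^j$ converges to a matrix $\Pi=\mathbf 1\pi^T$. For $0\le l<\tau$, set

$$\nu=A^{\tau_r}\pi,\qquad c_l=C_{\tau-1-l}^T\nu,\qquad a=\sum_l\mathbf 1^Tc_l .$$

We call the configuration *regular* if this limit exists and $a>0$. In that case, define

$$h=\eta a,\qquad w=\frac1a\sum_lc_l,\qquad \kappa=\frac{N\tau}{a^2}\sum_l\|c_l\|^2 .$$

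Here $h$ is the effective learning rate of a cycle and $w$ gives the weights of the devices. The ratio $N\tau/\kappa$ is the effective number of samples per cycle. Cauchy–Schwarz gives $\kappa\ge N\|w\|^2\ge1$.

Let $z^k=\pi^T\theta^{k,0}$. Stack the disagreements $\theta^{k,q}-\mathbf 1z^k$, $0\le q<\tau$, into an array $y^k$ with $N\tau$ rows, and stack $g^k$ and $\xi^k$ likewise. For such arrays, put $|X|=\|X\|_F/\sqrt{N\tau}$. Define $N\tau\times N\tau$ matrices by their blocks, for $0\le q,l<\tau$:

$$H_0[q,l]=\begin{cases}C_{q-1-l},&l<q,\\0,&l\ge q,\end{cases}\qquad H_j[q,l]=T_q(W^{j-1}-\Pi)A^{\tau_r}C_{\tau-1-l}\quad(j\ge1).$$

**Proposition 1 (Cycle Representation).** *In a regular configuration,*

$$z^{k+1}=z^k-\eta\sum_{l<\tau}c_l^Tg^{k,l},\qquad y^k=-\eta\sum_{j=0}^kH_jg^{k-j}.\tag{3}$$

*If $\eta\mu_i\le\tilde A_{ii}$ for all $i$, the configuration is regular and $w$ has positive entries.*

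*Proof.* See Appendix A. ∎

Convergent matrix powers converge geometrically, so the following quantities are finite:

$$\Lambda_0=\sum_j\|H_j\|,\qquad \Lambda_1=\sum_jj\|H_j\|,\qquad \Lambda=\max\{a,\Lambda_0,\sqrt{a\Lambda_1}\},\qquad V=\frac1{N\tau}\sum_j\|H_j\|_F^2,$$

$$r_k=\frac1{\sqrt\tau}\Big\|\sum_{j\le k}H_j\big(\mathbf 1_\tau\otimes(I-\mathbf 1w^T)\big)\Big\|,\qquad R_K^2=\frac1K\sum_{k<K}r_k^2,\qquad R_\infty=\lim_kr_k=\lim_KR_K .$$

The constant $V$ measures disagreement caused by noise, and $R_K$ measures disagreement caused by data heterogeneity. To relate them to the graph, define

$$\beta_i=\sum_{j<\tau}\Big(1-\frac j\tau\Big)\rho_i^j,\qquad w_i^0=\frac{s_i\beta_i}{\sum_js_j\beta_j},\qquad \mu=\max_i\mu_i,\qquad \varepsilon=(\tau-1)\eta\mu .$$

**Proposition 2 (Square-Root Threshold).** *Suppose that $1\le s_i\beta_i\le\beta$ for all $i$, and that $\varepsilon\le\sqrt p/(60\beta)$. Then the configuration is regular. With constants depending only on $\beta$,*

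$$a\asymp\tau,\qquad \kappa\lesssim1,\qquad \Lambda,\,R_K\lesssim\frac\tau p,\qquad V\lesssim\tau\omega,\qquad \sqrt N\,\|w-w^0\|\lesssim\frac{\varepsilon}{\sqrt p}.$$

*Proof.* See Appendix B. ∎

Treating $W-W_0$ as an arbitrary perturbation of size $\varepsilon$ would require $\varepsilon\lesssim p$. The proof gains a square root because the proximal terms perturb only the disagreement that gossip is already removing.

### B. SSD-FL convergence and consensus

Our criterion combines stationarity and consensus:

$$\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\Big[\|\nabla F(z^k)\|^2+\kappa\gamma^2|y^k|^2\Big].$$

It also controls the devices' own models. By smoothness, the average of $\mathbb E\|\nabla F(\theta_i^{k,q})\|^2$ over $i$, $k<K$ and $q<\tau$ is at most $2\mathcal E_K$.

**Theorem 1 (Integrated Convergence).** *Let Assumptions 1–4 hold in a regular configuration with*

$$\gamma\eta\sqrt\kappa\,\Lambda\le1/10 .\tag{4}$$

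*Put $\chi=\sqrt N\|w-v\|$. Then, for every $K\ge1$,*

$$\mathcal E_K\le\frac{2\Delta}{hK}+2\chi^2\zeta^2+\frac{3\kappa\gamma h\sigma^2}{N\tau}+30\kappa\gamma^2\eta^2\big(\sigma^2V+\zeta^2R_K^2\big).\tag{5}$$

*Proof.* See Appendix C. ∎

For $\tau=\tau_r=1$, $\tilde A=I$ and $s_i=1$, we have $H_j=A^j-J$ for $j\ge1$, and tuning $\eta$ in (5) recovers (1). The next theorem shows that no configuration admits a better bound on any one term.

**Theorem 2 (Tightness in Every Configuration).** *Fix a regular configuration satisfying (4), a target vector $v$, and $\sigma,\zeta,\Delta$.*

*(a) For every $K$, there are scalar quadratic losses satisfying Assumptions 2–4, with initial gap $\Delta$, for which $\mathcal E_K\ge\frac13\min\{\gamma\Delta,\Delta/(hK)\}$.*

*(b) There are scalar quadratic losses and Gaussian noise satisfying Assumptions 2–4 for which, with an absolute constant $c>0$,*

$$\limsup_{K\to\infty}\mathcal E_K\ge c\Big(\chi^2\zeta^2+\frac{\kappa\gamma h\sigma^2}{N\tau}+\kappa\gamma^2\eta^2\big(\sigma^2V+\zeta^2R_\infty^2\big)\Big).$$

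*Proof.* See Appendix D. ∎

Together, the two theorems determine the worst-case limiting error of each admissible configuration up to an absolute constant. Proposition 2 turns the upper bound into a rate.

**Theorem 3 (Explicit Rate).** *Let Assumptions 1–4 hold, let $1\le s_i\beta_i\le\beta$ for all $i$, and take $F=L_{w^0}$. Put*

$$\Xi=\frac\gamma p+\frac{\mu}{\sqrt p}.$$

*For every $K$ there is a learning rate such that, with a constant depending only on $\beta$,*

$$\mathcal E_K\lesssim\sqrt{\frac{\gamma\Delta\sigma^2}{N\tau K}}+\Big(\frac\Delta K\Big)^{2/3}\Big(\frac{\gamma^2\sigma^2\omega}{\tau}+\Xi^2\zeta^2\Big)^{1/3}+\frac{\Xi\Delta}{K}.\tag{6}$$

*In particular:*

*(a) Unmodified SSD-FL satisfies (6) for $F=\sum_i\beta_iL_i/\sum_i\beta_i$, with $\beta=\max_i\beta_i$.*

*(b) With the local scales $s_i=1/\beta_i$, (6) holds for the true average loss with an absolute constant, for all $\rho_i\in[0,1]$ and $\mu_i\ge0$.*

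*Proof.* See Appendix E. ∎

The weights in (a) cannot be dropped. If the $\beta_i$ differ and $\zeta>0$, Theorem 2 and Proposition 2 give a worst-case error on $L_u$ that persists as $\eta\to0$. The default experiments of [1] use $\tau=3$ and $\rho_i\in\{0.8,0.85\}$. For small $\eta$, a momentum device then has about $1.75$ or $1.81$ times the weight of an SGD device.

## V. Optimizer Placement

We now let $\varepsilon$ exceed the threshold of Proposition 2. The network is a path or ring with unweighted Laplacian $\mathcal L$, and $N$ is divisible by $4$. The clusters are the pairs $\{2j-1,2j\}$. With $e=(1,-1)^T$, we take

$$A=I-\mathcal L/8,\qquad \tilde A=\operatorname{blockdiag}(I_2-ee^T/4),\qquad \tau_r=1 .$$

Both matrices are positive definite, as [1] requires. Appendix F shows that $p\asymp N^{-2}$ for every $\tau$. In the *alternating placement*, odd devices run SGD and even devices run proximal SGD with parameter $\mu$. Implied constants in this section are absolute.

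### A. Paths

**Theorem 4 (Sharpness of the Threshold).** *Consider the path with $\tau\ge2$ and $0<\varepsilon\le1/2$. Allow any scales $s_i$ that depend only on the device's optimizer.*

*(a) In the alternating placement, the total weight of cluster $j$ is proportional to $\alpha^j$, for some $\alpha\ge1+\varepsilon/8$. Consequently,*

$$\sqrt N\|w-u\|\gtrsim\min\{1,\varepsilon/\sqrt p\},\qquad \kappa\gtrsim\varepsilon N .$$

*(b) If the right half has the alternating placement and the left half is its mirror image, then $R_\infty\ge a\exp(\varepsilon N/64)/\sqrt{N\tau}$.*

*Proof.* See Appendix F. ∎

Part (a) matches the weight estimate of Proposition 2. By Theorem 2, the corresponding error $\zeta^2\varepsilon^2/p$ does occur below the threshold. This error is the source of $\mu/\sqrt p$ in the middle term of (6).

Above the threshold, the worst-case error on the true loss is at least of order $\zeta^2$, and the speedup saturates at $O(1/\varepsilon)$ devices. No normalization based only on a device's own optimizer repairs this. Part (b) shows that the disagreement can grow exponentially in $\varepsilon/\sqrt p$.

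### B. Rings

On a ring, the same drift circulates and carries each model past the data of the other devices.

**Theorem 5 (Acceleration by Heterogeneous Optimizers).** *Consider the ring with $\tau=2$.*

*(a) Use the alternating placement with $\eta\mu=1/4$. There are two absolute constants, used as the scales of the odd and even devices, for which*

$$w=u,\qquad a=1,\qquad \kappa\lesssim1,\qquad \Lambda\lesssim N^2,\qquad V\lesssim N,\qquad R_K\lesssim N .$$

*Under Assumptions 2–4, a suitable $\eta$ therefore gives, for the true average loss,*

$$\mathcal E_K\lesssim\sqrt{\frac{\gamma\Delta\sigma^2}{NK}}+\Big(\frac{\gamma\Delta}K\Big)^{2/3}\big(\sigma^2N+\zeta^2N^2\big)^{1/3}+\frac{\gamma\Delta N^2}K.\tag{7}$$

*(b) If all devices share the same $(\rho,\mu,s)$, with $\eta\mu\le3/4$, then $R_\infty\gtrsim aN^2$.*

*Proof.* See Appendix G. ∎

Under (4) and with $\sigma=0$, the limiting error is $O(\gamma^2h^2\zeta^2N^2)$ in (a). In (b), it is $\Omega(\gamma^2h^2\zeta^2N^4)$ in the worst case.

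Likewise, (7) has $\zeta^2N^2$ where (1) has $\zeta^2N^4$. For fixed positive $\gamma,\Delta,\sigma,\zeta$, the first term dominates after $O(N^7)$ cycles in (7), compared with $O(N^{11})$ in (1). Only the products $\eta\mu_i$ and $\eta s_i$ enter (2), so the same run can be realized with $\mu<1$, as in [1].

## VI. Conclusion

We have replaced the non-vanishing guarantee for SSD-FL by a convergence rate, and determined the worst-case limiting error of every admissible configuration. Momentum changes the objective through local gains. Proximal terms change it through the network, and their placement can become decisive once $\eta\tau_a\mu$ reaches the order of $\sqrt p$. The lower bounds concern SSD-FL with a constant learning rate and the criterion $\mathcal E_K$; they are not minimax bounds over all algorithms. Finding the best placement on a general graph remains open.

## Appendix A: Proof of Proposition 1

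Since $C_m=QC_{m-1}+D_m$, induction in (2) gives

$$\theta^{k,q}=T_q\theta^{k,0}-\eta\sum_{l<q}C_{q-1-l}g^{k,l}.\tag{8}$$

Hence $\theta^{k+1,0}=W\theta^{k,0}-\eta A^{\tau_r}\sum_lC_{\tau-1-l}g^{k,l}$. Multiplying by $\pi^T$ and using $\pi^TW=\pi^T$ proves the first identity in (3).

Now unroll the recursion and apply $I-\Pi$, which annihilates the initial consensus:

$$\theta^{k,0}-\mathbf 1z^k=-\eta\sum_{j=1}^k(W^{j-1}-\Pi)A^{\tau_r}\sum_lC_{\tau-1-l}g^{k-j,l}.$$

Substituting into (8) and using $T_q\mathbf 1=\mathbf 1$ proves the second identity.

Suppose that $\eta\mu_i\le\tilde A_{ii}$. Then $Q$ is entrywise nonnegative, each $T_q$ is stochastic, and $(T_{q+1})_{ii}\ge\tilde A_{ii}(T_q)_{ii}$. Since $A,\tilde A\succeq J$, both have positive diagonals. Thus $W$ dominates a positive multiple of $A$ entrywise. The matrix $A$ is irreducible because $\lambda_2(A)<1$, so $W$ is primitive. Perron–Frobenius gives $W^j\to\mathbf 1\pi^T$ with $\pi>0$. Finally, $c_l\ge0$ and $c_{\tau-1}=D_0\nu>0$. ∎

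## Appendix B: Proof of Proposition 2

**Step 1: the matrices $C_m$.** Put $U_m=\sum_{j\le m}D_j$. Chebyshev's sum inequality gives $\beta_i\ge\frac12\sum_{j<\tau}\rho_i^j$. For $m<\tau$, it follows that $\|U_m\|\le2\beta$ and, by monotonicity, $\|D_m\|\le2\beta/(m+1)$. We claim that

$$\|C_m\|\le7\beta\qquad(m<\tau).\tag{9}$$

For $\tau=1$ this is immediate. For $\tau\ge2$ we have $\eta\mu\le1/2$, so the spectrum of $Q$ lies in $[-1/2,1]$. Hence $\|Q\|\le1$, and $\|Q^t-Q^{t-1}\|\le3/(2t)$ for $t\ge1$. With $n=\lfloor m/2\rfloor$, summation by parts gives

$$C_m=Q^{m-n}U_n+\sum_{j<n}(Q^{m-j}-Q^{m-j-1})U_j+\sum_{n<j\le m}Q^{m-j}D_j .$$

The three terms have norms at most $2\beta$, $3\beta$ and $2\beta$.

**Step 2: contraction.** Let $\mathcal D(x)=\|x\|^2-\|W_0x\|^2$. The recursion for $T_q$ gives

$$T_q-\tilde A^q=\sum_{l=1}^{q-1}Q^{q-1-l}\eta M(I-\tilde A^l).$$

For $\lambda\in[0,1]$ and $l\le\tau$, we have $(1-\lambda^l)^2\le1-\lambda^{2\tau}$. Therefore $\|(I-\tilde A^l)x\|^2\le\|x\|^2-\|\tilde A^\tau x\|^2\le\mathcal D(x)$. It follows that $\|T_q\|\le2$ for $q\le\tau$, and that

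$$\|(W-W_0)x\|\le\varepsilon\sqrt{\mathcal D(x)}.\tag{10}$$

Let $P$ be the restriction of $(I-J)W$ to $\mathbf 1^\perp$. On this space $\mathcal D(x)\ge p\|x\|^2$, so

$$\|Px\|^2\le\big(\|W_0x\|+\varepsilon\sqrt{\mathcal D(x)}\big)^2\le\|x\|^2-\Big(1-\frac{2\varepsilon}{\sqrt p}-\varepsilon^2\Big)\mathcal D(x)\le\|x\|^2-\tfrac12\mathcal D(x).\tag{11}$$

In particular, $\|P\|^2\le1-p/2$.

**Step 3: the vector $\pi$.** For $x\perp\mathbf 1$, put $x_t=P^tx$. By induction,

$$W^jx=x_j+\mathbf 1\sum_{t<j}u^T(W-W_0)x_t .$$

Thus $W^j\to\mathbf 1\pi^T$, where $\pi^T\mathbf 1=1$ and $\pi^Tx=\sum_tu^T(W-W_0)x_t$. When $x_t\ne0$, (11) gives

$$\sqrt{\mathcal D(x_t)}\le\frac{\mathcal D(x_t)}{\sqrt p\,\|x_t\|}\le\frac4{\sqrt p}\big(\|x_t\|-\|x_{t+1}\|\big).$$

Summing over $t$ and using (10), we obtain

$$\sqrt N\|\nu-u\|\le\sqrt N\|\pi-u\|\le4\varepsilon/\sqrt p.\tag{12}$$

Moreover, $W^j-\Pi=(I-\Pi)P^j(I-J)$, and (12) gives $\|I-\Pi\|\le2$.

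**Step 4: the weights.** Let $m=\tau-1-l$. Since $(Q-I)u=-\eta Mu$,

$$c_l-U_mu=C_m^T(\nu-u)-\sum_{t<m}U_{m-1-t}Q^t\eta Mu .$$

By (9) and (12), $\sqrt N\|c_l-U_mu\|\le30\beta\varepsilon/\sqrt p\le1/2$. Also, $\sum_{m<\tau}U_mu=a_0w^0$, where $a_0=\frac\tau N\sum_is_i\beta_i\in[\tau,\beta\tau]$. Hence

$$|a-a_0|\le\sqrt N\Big\|\sum_lc_l-a_0w^0\Big\|\le\frac{30\beta\tau\varepsilon}{\sqrt p}\le\frac\tau2 .$$

This proves regularity and $a\asymp\tau$. Since $\sqrt N\|c_l\|\le2\beta+1/2$, we get $\kappa\lesssim1$. The bound on $w-w^0$ follows from $a(w-w^0)=(aw-a_0w^0)+(a_0-a)w^0$ and $\sqrt N\|w^0\|\le\beta$.

**Step 5: disagreement.** Bounding the blocks gives $\|H_0\|\lesssim\tau$ and $\|H_0\|_F^2\lesssim N\tau^2$. For $j\ge1$, it gives

$$\|H_j\|\lesssim\tau(1-p/2)^{(j-1)/2},\qquad \|H_j\|_F^2\lesssim\tau^2\|P^{j-1}\|_F^2 .$$

Thus $\Lambda_0\lesssim\tau/p$, $\Lambda_1\lesssim\tau/p^2$ and $r_k\le\Lambda_0(1+\sqrt\kappa)$. These imply the bounds on $\Lambda$ and $R_K$.

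For $V$, we prove a discrete analogue of the fact that the symmetric part of a linear system bounds its $H_2$ norm [12]. On $\mathbf 1^\perp$, let $X=\sum_{j\ge0}P^j(P^j)^T$ and $\Omega=I-W_0^TW_0$. Then $X-PXP^T=I$, so

$$\operatorname{tr}X=\|X\|_F^2-\langle XP,PX\rangle_F\ge\tfrac12\big(\|X\|_F^2-\|PX\|_F^2\big)\ge\tfrac14\operatorname{tr}(X\Omega X).$$

The first inequality uses $\|XP\|_F\le\|X\|_F$, and the second uses (11). By Cauchy–Schwarz,

$$(\operatorname{tr}X)^2\le\operatorname{tr}(X\Omega X)\operatorname{tr}\Omega^{-1}\le4N\omega\operatorname{tr}X .$$

Therefore $\sum_j\|P^j\|_F^2=\operatorname{tr}X\le4N\omega$. Since $\omega\ge1/2$, we conclude that $V\lesssim\tau\omega$. ∎

## Appendix C: Proof of Theorem 1

By (3), $z^{k+1}=z^k-h(d^k+n^k)$, where

$$d^k=\frac1a\sum_{l,i}c_{l,i}\nabla L_i(\theta_i^{k,l}),\qquad n^k=\frac1a\sum_{l,i}c_{l,i}\xi_i^{k,l}.$$

Distinct noise vectors are orthogonal in $L^2$. Thus $\mathbb E\|n^k\|^2\le\bar\sigma^2:=\kappa\sigma^2/(N\tau)$. Also, $n^k$ has mean zero given the history before cycle $k$. Cauchy–Schwarz gives

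$$\|d^k-\nabla L_w(z^k)\|\le\gamma\sqrt\kappa\,|y^k|,\qquad \|\nabla L_w-\nabla F\|\le\chi\zeta.\tag{13}$$

The second bound uses $\sum_i(w_i-v_i)=0$ and Assumption 4. Neither bound needs the coefficients $c_{l,i}$ to be nonnegative.

For a random sequence, write $\|X\|_K^2=\frac1K\sum_{k<K}\mathbb E\|X^k\|^2$, using $|\cdot|$ in place of $\|\cdot\|$ for arrays. Set

$$\mathsf G=\|\nabla F(z)\|_K,\qquad \mathsf D=\|d\|_K,\qquad \mathsf Y=\gamma\sqrt\kappa\,\|y\|_K .$$

These are finite because the gradients are Lipschitz, and $\mathcal E_K=\mathsf G^2+\mathsf Y^2$.

**Descent.** Smoothness gives

$$\mathbb EF(z^{k+1})\le\mathbb EF(z^k)-h\,\mathbb E\langle\nabla F(z^k),d^k\rangle+\gamma h^2\big(\mathbb E\|d^k\|^2+\bar\sigma^2\big).$$

Apply $2\langle x,x'\rangle=\|x\|^2+\|x'\|^2-\|x-x'\|^2$ and sum over $k$. By (13) and $\gamma h\le1/10$,

$$\mathsf G^2+\tfrac12\mathsf D^2\le\frac{2\Delta}{hK}+2\gamma h\bar\sigma^2+2\chi^2\zeta^2+2\mathsf Y^2.\tag{14}$$

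**Consensus.** Let $\Gamma(x)$ be the array whose row $(q,i)$ is $\nabla L_i(x)$. Put $\delta^k=g^k-\xi^k-\Gamma(z^k)$, so that $|\delta^k|\le\gamma|y^k|$. In (3), split

$$g^{k-j}=\xi^{k-j}+\delta^{k-j}+\big[\Gamma(z^{k-j})-\Gamma(z^k)\big]+\big[\Gamma(z^k)-\mathbf 1\nabla L_w(z^k)\big]+\mathbf 1\nabla L_w(z^k).$$

We apply $\sum_{j\le k}H_j$ to each of the five parts and bound the result in $\|\cdot\|_K$.

1. The first part contributes at most $\sigma\sqrt V$, by orthogonality.
2. The second contributes at most $\gamma\Lambda_0\|y\|_K$, by Minkowski's inequality.
3. The sequence $z^k-z^{k-j}$, taken as zero for $k<j$, has norm at most $h(j\mathsf D+\sqrt j\,\bar\sigma)$. Since $\sum_j\sqrt j\|H_j\|\le\sqrt{\Lambda_0\Lambda_1}$, the third part contributes at most $\gamma h(\Lambda_1\mathsf D+\bar\sigma\sqrt{\Lambda_0\Lambda_1})$.
4. The fourth part is $\mathbf 1_\tau\otimes(I-\mathbf 1w^T)$ applied to the matrix with rows $\nabla L_i(z^k)-\nabla L_u(z^k)$. It contributes at most $\zeta R_K$.
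5. The fifth contributes at most $\Lambda_0(\mathsf D+\mathsf Y)$, by (13).

Put $\mathsf U=\gamma\eta\sqrt\kappa(\sigma\sqrt V+\zeta R_K)$. Multiply the five bounds by $\gamma\eta\sqrt\kappa$, and use (4), $\kappa\ge1$ and $a\Lambda_1\le\Lambda^2$. This gives

$$\mathsf Y\le\mathsf U+\frac{\mathsf Y}{10}+\frac{\mathsf D}{100}+\sqrt{\frac{\gamma h\bar\sigma^2}{1000}}+\frac{\mathsf D+\mathsf Y}{10}.$$

Rearranging and squaring yields $3\mathsf Y^2\le15\mathsf U^2+\mathsf D^2/5+\gamma h\bar\sigma^2$. Add $\mathsf Y^2$ to both sides of (14) and substitute this bound. The $\mathsf D^2$ term is absorbed on the left, and (5) follows. ∎

## Appendix D: Proof of Theorem 2

We keep the notation of Appendix C.

**(a)** Let $\lambda=\min\{\gamma,1/(hK)\}$. Take $L_i(x)=\lambda x^2/2$ and $\theta^0=\sqrt{2\Delta/\lambda}$, with no noise. By (13), $\mathsf D\le\mathsf G+\mathsf Y\le\sqrt{2\mathcal E_K}$. Hence $\lambda|z^k-\theta^0|\le\lambda hK\mathsf D\le\sqrt{2\mathcal E_K}$ for $k<K$. It follows that

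$$\sqrt{\mathcal E_K}\ge\min_{k<K}\lambda|z^k|\ge\sqrt{2\lambda\Delta}-\sqrt{2\mathcal E_K}.$$

Therefore $\mathcal E_K\ge\lambda\Delta/3$.

**(b)** Choose $\tilde b\perp\mathbf 1$ with $\|\tilde b\|=\sqrt N\zeta$, and put $b=(I-\mathbf 1w^T)\tilde b$. Take $L_i(x)=\gamma x^2/2+b_ix$, $\theta^0=0$, and independent $\mathcal N(0,\sigma^2)$ noise. Assumptions 2–4 hold, with

$$\nabla L_w(x)=\gamma x,\qquad \nabla F(x)=\gamma x+v^Tb .$$

By Theorem 1, $\mathcal E_K$ is bounded, and hence so are the time averages of $\mathbb E(z^k)^2$. We let $K\to\infty$ along a subsequence on which $\mathbb E(z^K)^2$ is bounded. Put $\mathsf Z=\gamma\|z\|_K$.

First, $\frac1K\sum_{k<K}\mathbb Ed^k=-\mathbb Ez^K/(hK)\to0$. Averaging the identity $v^Tb=\nabla F(z^k)+(d^k-\gamma z^k)-d^k$ and using (13) gives $|v^Tb|\le\mathsf G+\mathsf Y+o(1)$. Also $\mathsf Z\le\mathsf G+|v^Tb|$ and $\mathsf D\le\mathsf Z+\mathsf Y$. Thus

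$$|v^Tb|+\mathsf Z+\mathsf D+\mathsf Y\lesssim\sqrt{\mathcal E_K}+o(1).\tag{15}$$

Second, $\mathbb E(n^k)^2=\bar\sigma^2$ and $(d^k+n^k)^2\ge(n^k)^2/2-(d^k)^2$. Therefore

$$\mathbb E(z^{k+1})^2-\mathbb E(z^k)^2\ge-2h\,\mathbb E[z^kd^k]+h^2\big(\bar\sigma^2/2-\mathbb E(d^k)^2\big).$$

Averaging and multiplying by $\gamma/h$ gives

$$\gamma h\bar\sigma^2/2\le2\mathsf Z\mathsf D+\gamma h\mathsf D^2+o(1).\tag{16}$$

Third, let $X^k=\sum_{j\le k}H_j(\mathbf 1_\tau\otimes b+\xi^{k-j})$. By (3),

$$\eta X^k=-y^k-\gamma\eta\sum_{j\le k}H_j(y^{k-j}+\mathbf 1z^{k-j}).$$

Condition (4) and independence of the noise now give

$$\gamma\eta\sqrt\kappa\,\|X\|_K\le1.1(\mathsf Y+\mathsf Z),\qquad \|X\|_K^2\to\sigma^2V+\Big|\sum_jH_j(\mathbf 1_\tau\otimes b)\Big|^2.\tag{17}$$

Combining (15)–(17),

$$\limsup_K\mathcal E_K\gtrsim(v^Tb)^2+\gamma h\bar\sigma^2+\kappa\gamma^2\eta^2\Big(\sigma^2V+\Big|\sum_jH_j(\mathbf 1_\tau\otimes b)\Big|^2\Big).$$

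Since $v^Tb=(v-w)^T\tilde b$, one choice of $\tilde b$ makes the first term $\chi^2\zeta^2$. The matrix defining $R_\infty$ annihilates $\mathbf 1$, so another choice makes the last squared norm $\zeta^2R_\infty^2$. One of these two instances satisfies the claim. ∎

## Appendix E: Proof of Theorem 3

Put $x=\eta\tau$ and $\Upsilon=\gamma^2\sigma^2\omega/\tau+\Xi^2\zeta^2$. Suppose that $x\le c/\Xi$ for a small enough $c=c(\beta)$. Then Proposition 2 applies, and its bounds imply (4). With $v=w^0$, it also gives $\chi\lesssim x\mu/\sqrt p$. Hence (5) becomes

$$\mathcal E_K\lesssim\frac{\Delta}{xK}+\frac{x\gamma\sigma^2}{N\tau}+x^2\Upsilon .$$

Choose

$$x=\min\Big\{\frac c\Xi,\ \sqrt{\frac{N\tau\Delta}{\gamma\sigma^2K}},\ \Big(\frac{\Delta}{\Upsilon K}\Big)^{1/3}\Big\},$$

omitting any entry with zero denominator. This proves (6). Part (a) uses $\beta_i\ge1$. In part (b), $\beta=1$ and $w^0=u$. ∎

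## Appendix F: Proof of Theorem 4

Write $T=T_\tau$ and $C=\sum_{m<\tau}C_m$. The configurations of Sec. V are regular by Proposition 1. We begin with three facts that hold on both graphs.

**The gap.** The standard Laplacian eigenvalues give $p\ge1-\lambda_2(A)^2\gtrsim N^{-2}$. For the converse, assign the value $\min\{j,N/2-j\}$ to cluster $j$ and subtract the mean. The resulting vector $b^*$ satisfies

$$\tilde Ab^*=b^*,\qquad (b^*)^T(I-A)b^*\lesssim\|b^*\|^2/N^2.\tag{18}$$

Since $I-A^2\preceq2(I-A)$, this gives $p\lesssim N^{-2}$.

**Steady states.** Let $b\neq0$ satisfy $w^Tb=0$. Then $\Pi ACb=a\mathbf 1w^Tb=0$. The block $q=0$ of $\sum_jH_j(\mathbf 1_\tau\otimes b)$ is therefore $x=\sum_{j\ge0}W^jACb$, and

$$x=A(Tx+Cb),\qquad R_\infty\ge\frac{\|x\|}{\sqrt\tau\,\|b\|}.\tag{19}$$

**One cluster.** Restrict the block-diagonal matrices to a cluster whose second device alone is proximal. Put $m=\eta\mu$ and $S=\sum_{j<\tau}Q^j$. Then

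$$T=Q^\tau+S\eta M=I-S(I-\tilde A)=\begin{pmatrix}1-f_1&f_1\\f_2&1-f_2\end{pmatrix},\qquad \begin{pmatrix}f_1\\-f_2\end{pmatrix}=\frac{Se}4 .$$

Let $t_j=e^TQ^j\mathbf 1$, so that $f_1-f_2=\frac14\sum_{j<\tau}t_j$. We have $t_0=0$. For $j\le\tau-2$, induction gives

$$t_{j+1}=t_j/2+m(Q^j\mathbf 1)_2\ge m(1-m)^j\ge m/2 .$$

Thus

$$f_1-f_2\ge\varepsilon/8.\tag{20}$$

Let $A_2=I_2-ee^T/8$. The off-diagonal entries of the positive stochastic matrix $A_2T$ satisfy $(A_2T)_{12}-(A_2T)_{21}=f_1-f_2$. Its stationary vector is therefore proportional to $(1,\alpha)$, with $\alpha\ge1+\varepsilon/8\ge\exp(\varepsilon/16)$.

**(a)** Assign the values $\alpha^{j-1}(1,\alpha)$ to cluster $j$. The two endpoints of every inter-cluster link receive equal values, so $A$ acts on this vector blockwise as $A_2$. The vector is thus stationary for $W$, and is proportional to $\pi$.

All clusters have the same blocks of $C_m$. Hence the total weight of cluster $j$ is proportional to $\alpha^j$. Comparing the two halves of the path gives

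$$\sqrt N\|w-u\|\ge\|w-u\|_1\ge\frac{\alpha^{N/4}-1}{\alpha^{N/4}+1}\ge\tanh\frac{\varepsilon N}{128}\gtrsim\min\{1,\varepsilon/\sqrt p\}.$$

Summing geometric series gives

$$\kappa\ge N\|w\|^2\ge\frac N2\cdot\frac{\sum_j\alpha^{2j}}{(\sum_j\alpha^j)^2}\ge\frac N2\cdot\frac{\alpha-1}{\alpha+1}\gtrsim\varepsilon N .$$

**(b)** Put $n=N/2$. The same construction, read outward from the centre, shows that $\pi_n=\pi_{n+1}\le\alpha^{-N/4}$. Let $b$ equal $1$ on the left half and $-1$ on the right. By symmetry each half has weight $1/2$, so $w^Tb=0$.

Take $x$ from (19), and put $x'=Tx+Cb$, so that $x=Ax'$. Let $\pi_L$ and $\nu_L$ be the restrictions of $\pi$ and $\nu$ to the left half. Only one link joins the halves, so

$$\pi_L^Tx=\nu_L^Tx'+\frac{\pi_n}8(x'_{n+1}-x'_n).$$

Since $T$ and $C$ are block diagonal, we also have $\nu_L^Tx'=\pi_L^Tx+a/2$. Hence $x'_n-x'_{n+1}=4a/\pi_n$. As $A\succeq I/2$,

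$$\|x\|\ge\|x'\|/2\ge a/\pi_n\ge a\exp(\varepsilon N/64).$$

Now apply (19) with $\|b\|=\sqrt N$. ∎

## Appendix G: Proof of Theorem 5

**(a)** For each complex $\psi$ with $\psi^{N/2}=1$, let $E_\psi=\{x\in\mathbb C^N:x_{i+2}=\psi x_i\}$, with indices modulo $N$. These two-dimensional spaces are mutually orthogonal and invariant under $W$, and they span $\mathbb C^N$.

On $E_1$, the matrix $W$ acts as a positive stochastic $2\times2$ matrix independent of $N$. By uniqueness, $\pi$ has period two. The numbers $N\pi_i$ and $Nc_{l,i}/s_i$ are therefore positive constants, depending only on $l$ and the parity of $i$. Choose the two scales so that $\sum_lc_{l,i}=1/N$. Then $a=1$, $w=u$ and $\kappa\lesssim1$. On $E_1$, the norms of $W^j-\Pi$ decay at a fixed geometric rate.

Now let $\psi\ne1$, so that $\Pi$ vanishes on $E_\psi$. The norm given by $\|x\|_\pi^2=N\sum_i\pi_i|x_i|^2$ is uniformly equivalent to the Euclidean norm. The entries $W_{ii}$ and $W_{i,i+1}$ are bounded below by a positive constant. For $x\in E_\psi$, stationarity of $\pi$ gives

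$$\|x\|_\pi^2-\|Wx\|_\pi^2=\frac N2\sum_{i,j,l}\pi_iW_{ij}W_{il}|x_j-x_l|^2\gtrsim\sum_i|x_i-x_{i+1}|^2\ge\tfrac14|1-\psi|^2\|x\|^2 .$$

Hence $\|W^j|_{E_\psi}\|\lesssim\exp(-cj|1-\psi|^2)$ for an absolute $c>0$. Since $|1-\psi|\gtrsim1/N$ and $\sum_{\psi\ne1}|1-\psi|^{-2}\lesssim N^2$, we obtain

$$\|W^j-\Pi\|\lesssim\exp(-c'j/N^2),\qquad \sum_j\|W^j-\Pi\|_F^2\lesssim N^2,$$

with an absolute $c'>0$. It follows that $\Lambda\lesssim N^2$ and $V\lesssim N$.

To bound $R_K$, use the coordinates $(x_1,x_2)$ on $E_\psi$. There $T=I-fe^T$ with $f=(f_1,-f_2)^T$, and

$$I-A=G_\psi:=\frac18\begin{pmatrix}2&-1-\bar\psi\\-1-\psi&2\end{pmatrix}.$$

Thus $I-W=G_\psi+(I-G_\psi)fe^T$. The rank-one determinant formula gives

$$\begin{aligned}\det\big((I-W)|_{E_\psi}\big)&=(1-f_1-f_2)\det G_\psi+e^T\operatorname{adj}(G_\psi)f\\&=\frac{1+3(f_1+f_2)}{32}(1-\operatorname{Re}\psi)-\mathrm i\,\frac{f_1-f_2}8\operatorname{Im}\psi .\end{aligned}$$

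By (20), $f_1-f_2\ge1/32$. The determinant therefore has modulus $\gtrsim|1-\psi|$. The matrix has bounded entries, so its inverse has norm $\lesssim N$.

On $E_\psi$ we have $\sum_{j<k}W^j=(I-W^k)(I-W)^{-1}$. Consequently $\|\sum_{j<k}(W^j-\Pi)\|\lesssim N$ for every $k$, and so $R_K\lesssim N$.

For $\eta$ at most a small multiple of $1/(\gamma N^2)$, Theorem 1 now gives

$$\mathcal E_K\lesssim\frac{\Delta}{\eta K}+\frac{\gamma\eta\sigma^2}N+\gamma^2\eta^2(\sigma^2N+\zeta^2N^2).$$

Tuning $\eta$ as in Appendix E, with $\eta\mu$ held fixed, proves (7).

**(b)** With a common optimizer, $T$ and $C$ are polynomials in $\tilde A$. Thus $T$ is symmetric and stochastic, $\pi=w=u$, and $C\mathbf 1=a\mathbf 1$. For $b=b^*$ from (18), it follows that $Tb=b$ and $Cb=ab$.

Put $\Sigma=A^{-1}-T$, which is positive semidefinite because $A^{-1}\succeq I\succeq T$. Equation (19) reads $\Sigma x=ab$. Since $A\succeq I/2$, (18) gives

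$$b^T\Sigma b\le2b^T(I-A)b\lesssim\|b\|^2/N^2 .$$

By Cauchy–Schwarz for $\Sigma$,

$$a^2\|b\|^4=(b^T\Sigma x)^2\le(b^T\Sigma b)(x^T\Sigma x)\lesssim\frac{\|b\|^2}{N^2}\,a\,\|x\|\,\|b\| .$$

Hence $\|x\|\gtrsim aN^2\|b\|$, and (19) gives $R_\infty\gtrsim aN^2$. ∎
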